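\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\reg}{\mathsf{R}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\title{Self-Calibrating Datasets:\\ PAM Stays Hard under Inverse-Polynomial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$k$-medoids clustering summarizes a dataset by $k$ of its own points, and Partitioning Around Medoids (PAM) is its standard algorithm.
Recent bandit methods reproduce the output of PAM in almost linear time, under assumptions that include a cap on the number of swaps.
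One might hope that a little noise in the data keeps this number small, as it does for Lloyd's $k$-means algorithm.
We show that it does not.
For every fixed $\epsilon\in(0,1]$ and all large $n$, there is a Euclidean dataset of $n$ points in the unit ball, with $k$ and the dimension at most $n^{\epsilon}$, on which PAM performs $2^{n^{\Omega(\epsilon)}}$ swaps with high probability after Gaussian noise of standard deviation $\sigma=n^{-\epsilon}$ is added.
Here PAM runs in exact arithmetic, starts from its own BUILD phase and always takes the best swap, so no adversary ever sees the noise.
Moreover, unless $\mathrm{PSPACE}=\mathrm{BPP}$, no algorithm can reproduce the output of uncapped PAM on all Gaussian-perturbed datasets in time polynomial in $n$, the dimension and $1/\sigma$.
Our datasets make PAM measure the noise and cancel it.
Each gain in precision lets PAM run a longer computation, and that computation finds the next gain in precision.
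\end{abstract}

\section{Introduction}
\label{sec:intro}

Clustering is one of the most common ways to summarize data.
In $k$-medoids clustering, we are given points $x_1,\dots,x_n$ and must choose a set $\M$ of $k$ of them, called medoids, to minimize
\begin{equation}
\label{eqn:loss}
\mathcal{L}(\M)=\sum_{j=1}^n\min_{m\in\M}\|x_j-m\|.
\end{equation}
Other dissimilarities may be used, but our lower bounds already hold for the Euclidean distance.

The reference algorithm for this problem is Partitioning Around Medoids (PAM) \cite{kr90}.
PAM chooses $k$ medoids greedily and then repeatedly makes the best exchange of a medoid for a nonmedoid.
Its solutions are good enough that several faster algorithms have been designed to return exactly the same ones.
These include FastPAM1 \cite{sr19}, BanditPAM \cite{banditpam} and BanditPAM++ \cite{banditpampp}.
All three lower the cost of an iteration and leave the number of iterations unchanged.
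The analysis of BanditPAM++ therefore caps that number, and supports the cap with experiments in which $O(k)$ swaps suffice.

For $k$-means, smoothed analysis \cite{st04} explains a similar observation.
Lloyd's algorithm can take exponentially many iterations \cite{vattani}, and its output is PSPACE-hard to predict \cite{rw16}.
Yet its expected running time is polynomial in $n$ and $1/\sigma$ once the points are perturbed by Gaussian noise of standard deviation $\sigma$ \cite{amr11}.
There is a good reason to expect the same of PAM.
On bounded data, a very long run must consist mostly of very small improvements.
These require very precise cancellations, and noise destroys any that were planted in the input.
We show that PAM can be made to restore them.

\paragraph{Contributions:}
We construct \emph{self-calibrating datasets}.
For a size parameter $L$, they have $k$ and dimension polynomial in $L$.
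After any fixed displacement of the points by at most $1/\mathrm{poly}(L)$, PAM performs at least $2^L$ swaps on them with high probability, and its output answers a prescribed instance of a PSPACE-complete problem (Theorem \ref{thm:main}).
It follows that the smoothed number of swaps is $2^{n^{\Omega(1)}}$ for inverse-polynomial $\sigma$.
It is superpolynomial in $n$ even for polylogarithmic $k$, dimension and $1/\sigma$ (Corollary \ref{cor:smoothed}).
It also follows that no method reproduces uncapped PAM in smoothed polynomial time unless $\mathrm{PSPACE}=\mathrm{BPP}$, whether or not it follows PAM's trajectory (Corollary \ref{cor:pspace}).
The construction, given in Section \ref{sec:construction}, combines two techniques that we call the \emph{Programmable Engine} and \emph{Self-Calibration}.
Both exploit the property that the bandit algorithms are designed to preserve: choosing the exact best swap compares two real numbers with unlimited precision.

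\section{Related Work}

The number of swaps made by PAM has mostly been studied by experiment \cite{sr19,banditpam,banditpampp}.
In the worst case, single-swap local search is PLS-complete for the $p$-median problem \cite{akp08}, and for metric facility location and weighted discrete $k$-means \cite{brauer}.
Related hardness results hold for other Euclidean clustering heuristics \cite{mmrs}.
Reductions of this kind, which go back to \cite{sy91}, use numbers of exponential precision and say nothing about perturbed inputs.
We take from them the encoding of a Boolean variable by two candidate centers.

Most smoothed analyses of local search prove upper bounds.
Examples are those for Lloyd's algorithm \cite{amr11}, the Hartigan--Wong method \cite{mvr} and FLIP for Max-Cut \cite{er17}.
The closest earlier lower bound is due to Michel and Scott \cite{ms}, who show that 3-FLIP for Max-Cut has executions of length $2^{\Omega(\sqrt n)}$ under random edge weights.
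They use the fact that subset sums of random numbers approximate any target in a large interval with exponentially small error \cite{lueker}.
The idea of tuning the gains of moves by subset sums comes from their work.
In their result, the subsets are picked by a pivot rule that knows the random weights, and they note that the greedy rule avoids their long executions.
In our setting both the start and the pivot rule are fixed, so the local search must find the subsets itself.

Three further ingredients have earlier sources.
Binary counters have been built into steepest ascent before \cite{cckw}.
Our way of reading off the digits of a number, by repeatedly adding it to a copy of itself, is that of algorithmic analog-to-digital converters \cite{adc}.
Our way of balancing numbers in rounds follows Karmarkar and Karp \cite{kk82} and Wagner \cite{wagner}.
The new step is the loop that joins them: precision $2^{-\ell}$ supports $2^{\ell/2}$ steps of computation, and these suffice to reach precision $2^{-\ell-1}$.

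\section{Preliminaries and Background}
\label{sec:prelims}

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$, and $\mathbf{1}[\cdot]$ for an indicator.
The size parameter $L$ is always taken to be sufficiently large.

\paragraph{Partitioning Around Medoids (PAM):}
The BUILD phase starts with no medoids and adds, $k$ times, the point that gives the smallest loss \eqref{eqn:loss}.
The SWAP phase considers every exchange of one medoid for one nonmedoid and performs the one that gives the smallest loss.
It stops when no exchange strictly lowers the loss.
Arithmetic is exact, and our results hold for every way of breaking ties.

\paragraph{Perturbed Data:}
Let $a_1,\dots,a_n$ lie in the unit ball of $\R^d$.
Their \emph{$\sigma$-perturbation} is the dataset $x_j=a_j+g_j$, where the $g_j$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors.

\paragraph{Iterated Circuits:}
Let $\C$ be a Boolean circuit with equally many inputs and outputs.
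Its size counts inputs, gates and outputs.
We write $\val(\C,y,r)$ for the first bit obtained after applying $\C$ to the string $y$ a total of $2^r$ times.
Computing $\val(\C,y,L)$ for circuits of size at most $L$, with $L$ given in unary, is PSPACE-complete: let $\C$ perform one step of a space-bounded machine.

\paragraph{Landscapes:}
A \emph{landscape} is a function $F=\sum_t c_tC_t$ of Boolean variables $b_1,\dots,b_V$, where each $C_t$ is an \emph{ordered} conjunction of at most five literals.
The \emph{gain} of a flip is the increase in $F$ when one variable is changed.
\emph{Steepest ascent} makes a flip of largest gain for as long as that gain is positive.
Some terms are \emph{seeded}.
They have $c_t=-\xi_t$, where the seeds $\xi_t$ are independent and uniform on $[\omega,2\omega]$ for a parameter $\omega\in(0,1)$.

A \emph{$\nu$-distortion} of $F$ is a function
\begin{equation}
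\label{eqn:distortion}
\widetilde F=\mathrm{const}+\sum_ie_ib_i+\sum_t\Big(\tilde c_tC_t+\sum_{P}e_{t,P}P\Big),
\end{equation}
where $P$ ranges over the nonempty proper prefixes of $C_t$, such that:
\begin{enumerate}
\item $\sum_i|e_i|+\sum_t|\tilde c_t-c_t|+\sum_{t,P}|e_{t,P}|\le\nu$ for all values of the seeds;
\item the numbers $\tilde c_t,e_{t,P}$ of a seeded term depend only on its own seed, while the $e_i$ and the numbers of the other terms do not depend on the seeds;
\item for each seeded term, the law of $\tilde c_t$ is within total variation distance $\nu$ of that of $c_t$.
\end{enumerate}
The order of the literals matters because of the following consequence of \eqref{eqn:distortion}.
When an early literal of a term is false, neither the term nor its errors depend on the later literals.

\section{Self-Calibrating Datasets: The Construction}
\label{sec:construction}

We first build a landscape, and turn it into a dataset in Section \ref{sec:theory}.
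The landscape has two parts, compared in Table \ref{table:parts}.
The \emph{controller} has large coefficients and is unaffected by noise, but can take only polynomially many steps.
The \emph{engine} can take exponentially many steps, but only after the controller has set its coefficients with matching precision.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & Controller & Engine at level $\ell$\\
\midrule
Program & Algorithm \ref{alg:controller} & Iterate a circuit\\
Number of steps & $\mathrm{poly}(L)$ in total & Up to $2^{\ell/2}$ iterations per call\\
Coefficients & Fixed in advance & Set by the controller\\
Error in the coefficients & Small relative to gains & Reduced to $O(\ell\,2^{-\ell})$\\
\bottomrule
\end{tabular}
\caption{The two parts of the landscape.}
\label{table:parts}
\end{table}

\subsection{Flowcharts}

Both parts are obtained from programs of the following kind.
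A \emph{flowchart} has Boolean memory cells $y_i$, and may read \emph{external} bits that it cannot change.
It has a directed graph without loops, each node of which carries a \emph{test}.
A test is a literal in a cell or an external bit, or the trivial test that always holds.
An edge $u\to v$ is either \emph{plain} or \emph{toggles} a cell $y_i$.
In the second case, $u$ tests $y_i=b$ and $v$ tests $y_i=1-b$ for some $b$.
A \emph{configuration} is a node together with values of all bits that satisfy its test.
An edge out of this node is \emph{enabled} if it toggles a cell or if the test of its head holds.
We only use executions in which at most one edge is enabled at a time.
If none is enabled, the flowchart \emph{waits}.
Branching on a bit and assigning to a cell each take $O(1)$ nodes.

Give the cells weights $\alpha_i\ge0$, and let $\Delta(e)$ be the change in $\sum_i\alpha_iy_i$ along the edge $e$.
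The weights \emph{power} the flowchart if the average of $\Delta$ on every directed cycle is at least $30$.
An acyclic flowchart is powered by zero weights.
We encode a configuration by the external bits, two equal copies of each cell, and one \emph{token} bit for each node and edge.
Only the token bit of the current node is $1$.

\begin{theorem}
\label{thm:flowchart}
Given a flowchart of size $s$ powered by integer weights $\alpha_i$, one can compute in polynomial time a multilinear polynomial of degree at most $4$, with coefficients of absolute value at most $\mathrm{poly}(s)(1+\max_i\alpha_i)$, that has the following properties.
\begin{enumerate}
\item[(a)] From a configuration with one enabled edge, steepest ascent passes to the next configuration without flipping external bits. Each flip has gain at least $1$, and this gain exceeds that of every other flip by at least $1$.
\item[(b)] In a configuration with no enabled edge, every flip of a non-external bit has gain at most $-1$.
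\item[(c)] A monomial contains at most one external bit. If it contains one, it also contains the token bit of a node that tests this bit or of an edge that enters such a node.
\end{enumerate}
\end{theorem}

A loop can be powered by its own binary counter, which gives the following.

\begin{corollary}
\label{cor:engine}
There are $D,W\le\mathrm{poly}(L)$ with the following property.
Given a circuit $\C$ of size at most $L^3$, an input $y$ and $r\le L$, one can compute in time $\mathrm{poly}(L)$ a starting point and a polynomial of degree at most $4$ in at most $D$ variables, with coefficients bounded by $2^rW$.
Steepest ascent makes at least $2^r$ flips as in Theorem \ref{thm:flowchart}(a) until one of two designated variables becomes $1$.
Which of the two does so determines $\val(\C,y,r)$.
\end{corollary}

The bound $2^rW$ is what we need from this corollary.
It ties the required precision to the running time, with only a polynomial dependence on the size of the circuit.

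\subsection{The Programmable Engine}
\label{subsec:engine}

The engine consists of variables $z_1,\dots,z_D$ and a \emph{timer} $z_0$.
These are the external bits of the controller, which is an acyclic flowchart with polynomial $F_{\rm ctrl}$.
Every nonempty $m\subseteq[D]$ with $|m|\le4$ is called a \emph{channel}, and we write $z^m=\prod_{j\in m}z_j$.
The cells of the controller include \emph{switches} $s_{m,i}$ for each channel.
They also include a hold bit $h_j$ and a target bit $t_j$ for each $z_j$.
Using the first copy of each cell, we define
\begin{equation}
\label{eqn:landscape}
F=S\cdot F_{\rm ctrl}-\Gamma\sum_{j=0}^D\big(h_jt_j\bar z_j+h_j\bar t_jz_j\big)+z_0+\sum_{m,i}w_{m,i}\,z^ms_{m,i},
\end{equation}
where a bar denotes negation.
Literals are ordered as written, and external bits come last in the monomials of $F_{\rm ctrl}$.
The weights $w_{m,i}$ are given in Section \ref{subsec:calibration}.
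With $E=2+\sum_{m,i}\max|w_{m,i}|$, where the maximum is over the seeds, we set $\Gamma=2E$ and $S=3(E+2(D+1)\Gamma)$.

The controller uses the engine through one operation, $\Run$.
Its arguments are a state $z^\circ$, a set $I$ of indices, and two literals on distinct engine variables that are false at $z^\circ$.
The controller sets all hold bits to $1$ and sets $t=z^\circ$.
It waits for $z_j=t_j$ for each $j$ in turn.
It then clears $h_j$ for $j\in I$, waits until one of the two literals becomes true, and records which one.
All waiting takes place at nodes with the trivial test.

Under any distortion, the released variables follow steepest ascent for
\begin{equation}
\label{eqn:effective}
\tau\Big(z_0+\sum_mc_mz^m\Big),\qquad c_m=\beta_m+\sum_i\tilde w_{m,i}s_{m,i}
\end{equation}
(Lemma \ref{lem:run}).
Here $\tau\approx1$ is the distorted gain of the timer, and $\tilde w_{m,i}$ is the distorted weight divided by $\tau$.
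The controller does not know $\tau$, $\beta_m$ or $\tilde w_{m,i}$, but these numbers are exactly the same in every call.

To learn about them, it races an engine variable against the timer.
For a channel $m$ with $j=\min m$, put
\begin{equation}
\label{eqn:G}
G_m=\sum_{m':\ j\in m'\subseteq m}c_{m'}.
\end{equation}
Set the variables of $m\setminus\{j\}$ to $1$ and those outside $m$ to $0$, and release only $z_j$ and $z_0$.
The timer has gain $\tau$.
The variable $z_j$ has gain $\tau G_m$ if it starts at $0$, and $-\tau G_m$ if it starts at $1$.
By observing which of the two flips first, the controller can \emph{compare $G_m$ with $1$ or with $-1$}.
In case of equality the answer is arbitrary.

\subsection{Self-Calibration}
\label{subsec:calibration}

A \emph{knob} is a group of switches of one channel with two designated settings, \emph{off} and \emph{on}.
Its \emph{value} is the change in $c_m$ when it is turned on.
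Different knobs use disjoint switches.
Each channel has four \emph{registers} $\reg_1,\dots,\reg_4$, and each register has one \emph{pool} of knobs at each level $\ell=0,\dots,2L-1$.
Put $\delta_\ell=8\cdot2^{-\ell}$.
A pool of level $\ell$ is \emph{dense} if every open interval of length $\delta_\ell/4$ inside $[-2\delta_\ell,2\delta_\ell]$ contains the value of one of its knobs.

We use the parameters
\[
N=L^5,\qquad Q=2\cdot10^4N^2L,\qquad\omega=\frac1{10^5LQN},\qquad\nu=\frac{2^{-\ell_0}}{100},
\]
where $\ell_0=\Theta(\log L)$ is the least integer with
\begin{equation}
\label{eqn:ell0}
2^{\ell_0/2}\ge10^5LD^4WN^2/\omega.
\end{equation}
A pool of level $\ell<\ell_0$ consists of $33$ single switches with weights $i\delta_\ell/8$ for $|i|\le16$, each of which is off at $0$.
These pools are coarse enough to stay dense under noise.
The finer pools are made by the controller.
For each pool of level $\ell\ge\ell_0$ we supply $Q$ \emph{banks} of $N$ switches whose terms are seeded.
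Algorithm \ref{alg:controller} turns each bank into one knob.

\begin{algorithm}[t]
\caption{\texttt{Controller} ($\C$, $y$)}
\label{alg:controller}
\begin{algorithmic}[1]
\For{$\ell=\ell_0,\dots,2L-1$}
  \State $q\gets200N\delta_\ell$
  \ForAll{banks of level $\ell$}
    \State Measure the $N$ weights of the bank to within $30\delta_\ell$ \Comment{Lemma \ref{lem:measure}}
    \State Round the measurements to the nearest multiples $n_1q,\dots,n_Nq$ of $q$
    \State Use the engine to find $\varepsilon\in\{0,\pm1\}^N\setminus\{0\}$ with $\sum_i\varepsilon_in_i=0$ \Comment{Lemma \ref{lem:balance}}
    \State Define a knob with off setting $\mathbf 1[\varepsilon_i=-1]$ and on setting $\mathbf 1[\varepsilon_i=1]$
  \EndFor
  \State Put all new knobs in their off settings
\EndFor
\State Use the engine to compute $\val(\C,y,L)$ \Comment{Lemma \ref{lem:program}}
\State Write the result in the \emph{answer cell} and stop at a node with the trivial test
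\end{algorithmic}
\end{algorithm}

The value of a new knob is a signed sum of rounding errors.
It is typically larger than $\delta_\ell$, but it is random, so $Q$ such knobs are likely to fill $[-2\delta_\ell,2\delta_\ell]$ densely.

The subroutines are given in Appendix \ref{app:landscape}.
They are deterministic and take $\mathrm{poly}(L)$ steps and calls to $\Run$.
We impose this time bound on Algorithm \ref{alg:controller} and unroll it into an acyclic flowchart of size $\mathrm{poly}(L)$.
This defines $F_{\rm ctrl}$.
The starting point has the controller at its first node, with all cells and engine variables equal to $0$.

\section{Analysis of the Construction}
\label{sec:theory}

We now show that the landscape works under every small distortion, and that PAM can be made to climb it.
All proofs are in Appendix \ref{app:proofs}.

\begin{theorem}
\label{thm:landscape}
Let $\C$ have size at most $L$.
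The number of terms of the landscape \eqref{eqn:landscape}, the absolute values of its coefficients, $1/\omega$ and $1/\nu$ are at most $\mathrm{poly}(L)$.
For every $\nu$-distortion, with probability at least $1-2^{-L}$ over the seeds, steepest ascent from the starting point makes at least $2^L$ flips and ends with $\val(\C,y,L)$ in the answer cell.
\end{theorem}

\begin{theorem}
\label{thm:embed}
Let $F$ be a landscape on $V\ge7$ variables, $b^\circ$ a starting point and $\nu\in(0,1)$.
Let $Z$ bound $V$, the number of terms, the absolute values of the coefficients, $1/\omega$ and $1/\nu$.
There are $n_0,1/\rho\le\mathrm{poly}(Z)$ such that the following holds for every $n\ge n_0$.
There is a dataset $a_1,\dots,a_n$, determined by the seeds, in the unit ball of dimension at most $\mathrm{poly}(Z)\log n$.
It contains a hub, a key and one point for each literal.
Let $\M(b)$ consist of the hub, the key and the literals that are true under $b$.
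For all fixed vectors $g_j$ of norm at most $\rho$, there is a $\nu$-distortion $\widetilde F$ such that, on the points $a_j+g_j$ with $k=V+2$:
\begin{enumerate}
\item BUILD returns $\M(b^\circ)$;
\item SWAP visits only sets $\M(b)$ and performs steepest ascent for $\widetilde F$.
\end{enumerate}
If dimension $n$ is used instead, the dataset can be computed from the seeds in polynomial time.
\end{theorem}

Together these give our main result.

\begin{theorem}
\label{thm:main}
There is an integer $c_0$ such that the following holds for all large $L$, all $n$ with $L^{c_0}\le n\le2^L$, all circuits $\C$ of size at most $L$ and all inputs $y$.
There are $k,d\le L^{c_0}$ and a random dataset $a_1,\dots,a_n$ in the unit ball of $\R^d$ with this property.
For all fixed vectors $g_j$ of norm at most $L^{-c_0}$, with probability at least $1-2^{-L}$, PAM on the points $x_j=a_j+g_j$
\begin{enumerate}
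\item performs at least $2^L$ swaps after its BUILD phase, and
\item returns $x_1$ as a medoid if and only if $\val(\C,y,L)=1$.
\end{enumerate}
For $n=L^{c_0}$, the dataset can be sampled to any polynomial number of digits in polynomial time.
\end{theorem}

Intuitively, the form of the noise is irrelevant.
It only has to be small and independent of the seeds.
For Gaussian noise, we can fix the seeds and obtain a single dataset.

\begin{corollary}
\label{cor:smoothed}
Let $L$ and $n$ be as in Theorem \ref{thm:main} and let $\sigma\le L^{-2c_0}$.
There are $k,d\le L^{c_0}$ and $n$ points in the unit ball of $\R^d$ on whose $\sigma$-perturbation PAM performs at least $2^L$ swaps with probability at least $1-2^{1-L}$.
In particular, for large $n$ the number of swaps can be
\begin{enumerate}
\item $2^{n^{\Omega(\epsilon)}}$, with $k,d\le n^\epsilon$ and $\sigma=n^{-\epsilon}$, for any fixed $\epsilon\in(0,1]$;
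\item at least $n^{\log_2n}$, with $k,d,1/\sigma\le(\log n)^{O(1)}$.
\end{enumerate}
\end{corollary}

A long trajectory leaves open the possibility of finding its endpoint by a shortcut.
The next corollary addresses this.
As usual for perturbed real inputs, the algorithm reads the binary digits of the coordinates.

\begin{corollary}
\label{cor:pspace}
Suppose that a randomized algorithm runs in time $\mathrm{poly}(n,d,1/\sigma)$ and, for every $k$, every $\sigma\in(0,1]$ and every dataset in the unit ball, returns PAM's medoids for its $\sigma$-perturbation with probability at least $2/3$.
Then $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{corollary}

\paragraph{Note on assumptions:}
These results concern PAM as defined in Section \ref{sec:prelims}, with no cap on the number of swaps and no stopping tolerance.
They do not contradict the guarantees of \cite{banditpam,banditpampp}, which assume a cap and sufficiently large gaps between swaps.
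They show that independent noise of inverse-polynomial size cannot take the place of those assumptions.

\paragraph{Complexity in $k$:}
PAM never revisits a set of medoids, so it performs at most $n^k$ swaps.
Any superpolynomial lower bound therefore needs $k$ to grow.
Corollary \ref{cor:smoothed} gives $2^{k^{\Omega(1)}}$ swaps, in contrast to the $O(k)$ seen in experiments.

\section{Conclusions and Limitations}

We showed that PAM can remove inverse-polynomial noise from a suitably designed input and then carry out an arbitrary polynomial-space computation.
It does so from its own initialization and with its own pivot rule.
The smoothed explanation for the speed of Lloyd's algorithm thus has no general counterpart for PAM.

The result has several limitations.
The constant $c_0$ is large, and the datasets do not resemble those met in practice.
We prove nothing for constant dimension or constant $\sigma$.
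Our comparisons rely on the best swap being taken, so the proof does not cover variants that take the first improving swap.
Finally, the long runs consist of exponentially small improvements, which fixed-precision arithmetic would not detect.
Stopping when the relative improvement is small gives polynomial running time \cite{arya}, but then the output need not be that of PAM.

\clearpage
\appendix
\section{Proofs of Theorems \ref{thm:flowchart}, \ref{thm:landscape}, \ref{thm:embed} and \ref{thm:main}}
\label{app:proofs}

\subsection{Flowcharts}

\begin{proof}[Proof of Theorem \ref{thm:flowchart}]
Let $\pi(v)$ be the maximum of $\sum_e(30-\Delta(e))$ over all walks that end at $v$, including the empty walk.
No cycle has a positive sum.
Hence $\pi$ is computable in polynomial time, $0\le\pi\le s(30+\max_i\alpha_i)$, and
\begin{equation}
\label{eqn:height}
\pi(v)-\pi(u)+\Delta(e)\ge30\qquad\text{for every edge }e:u\to v.
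\end{equation}
Let $y_i,y_i'$ be the two copies of a cell; tests refer to the first.
Put
\[
B=100\big(1+\max_v\pi(v)+\max_i\alpha_i\big),\qquad
\Psi_i=\alpha_iy_i-B\,\mathbf1[y_i\ne y_i'],\qquad\Psi=\sum_i\Psi_i.
\]
Call the nodes and edges \emph{places}.
For a node $u$ and an edge $e:u\to v$, define
\begin{align*}
\Phi_u&=\pi(u)+\Psi-B\,\mathbf1[\text{the test of $u$ fails}],\\
\Phi_e&=\pi(u)+10+\Psi-B\,\mathbf1[\text{the test of $v$ fails}]&&\text{if $e$ is plain},\\
\Phi_e&=\pi(u)+10+\Psi-\Psi_i+\alpha_ib+2\cdot\mathbf1[y_i\ne b]+\mathbf1[y_i'\ne b]&&\text{if $e$ toggles $y_i$ from $b$}.
\end{align*}
For each place $x$, the function $\phi_x=\Phi_x-\Psi$ depends on at most two bits.
Write $x\sim x'$ if one place is an edge and the other is one of its endpoints.
Let $p_x$ be the token bits, and let $H=10+10\max|\phi_x|$, the maximum being over all places and assignments.
The polynomial is
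\[
\Psi+\sum_xp_x(H+\phi_x)-\sum_{x\sim x'}p_xp_{x'}\Big(H+\frac{\phi_x+\phi_{x'}}2\Big)-3H\sum_{x\not\sim x'}p_xp_{x'},
\]
where the last two sums are over unordered pairs of distinct places.
The bounds on the degree and the coefficients are immediate, as is (c).

With a single token at $x$, the value is $H+\Phi_x$.
With tokens at $x\sim x'$, it is $H+(\Phi_x+\Phi_{x'})/2$.
Every other token set that is one flip away from these is either empty or contains a nonadjacent pair, because $\sim$ has no triangles.
By the choice of $H$, a flip to such a set has gain at most $-1$.
Flipping a copy of a cell whose copies agree costs $B$ in each $\Phi_x$ that contains $\Psi_i$.
In the states below, such a flip therefore has gain at most $-1$, unless the only token is on an edge that toggles this cell.
In these states every test that appears in $\Phi_x$ for an occupied place $x$ holds, so external flips have gain at most $0$.
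It remains to examine the other flips.

\underline{Token at a node $u$.}
Adding an enabled outgoing edge has gain $5$.
Adding a disabled one has gain $5-B/2$.
By \eqref{eqn:height}, an incoming edge $e'$ has $\Phi_{e'}\le\Phi_u-17$, so adding it has gain less than $-1$.
This proves (b) and identifies the first flip in (a).

\underline{Tokens at $u$ and $e:u\to v$.}
Removing $u$ has gain $5$, and removing $e$ has gain $-5$.

\underline{Token at a plain edge $e$.}
Adding $v$ has gain at least $10$ by \eqref{eqn:height}, and adding $u$ has gain $-5$.

\underline{Token at an edge $e$ that toggles $y_i$.}
Flipping $y_i$ has gain $2$ and flipping $y_i'$ has gain $1$.
Until both have flipped, adding $v$ incurs a penalty of at least $B/2$ and has negative gain.
Adding $u$ has gain $-5$ before $y_i$ flips, and incurs such a penalty afterwards.
So $y_i$ flips, and then $y_i'$.
Now $\Phi_v-\Phi_e\ge17$, so $v$ is added.

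\underline{Tokens at $e$ and $v$.}
Removing $e$ has gain $(\Phi_v-\Phi_e)/2\ge8$, and removing $v$ has the opposite gain.

In every case the chosen flip has gain at least $1$ and leads all others by at least $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:engine}]
The flowchart has an acyclic body that evaluates $\C$ and copies its outputs to its input cells, which initially hold $y$.
The body is followed by the increment of an $r$-bit counter, which is initially zero.
For $i=0,1,\dots$, if counter cell $i$ is $1$, we toggle it and go on to cell $i+1$.
If it is $0$, we toggle it and return to the start of the body.
On overflow, we branch on the first input cell to one of two terminal nodes, whose token bits are the designated variables.
The body runs $2^r$ times.

Let $s$ be the size of this flowchart.
Give counter cell $i$ the weight $30s2^i$, and give the other cells weight $0$.
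Every simple cycle passes through the increment once, so its total $\Delta$ is $30s(2^i-\sum_{j<i}2^j)=30s$.
The weights therefore power the flowchart, and Theorem \ref{thm:flowchart} applies.
\end{proof}

\subsection{The landscape}
\label{app:landscape}

Fix a $\nu$-distortion of \eqref{eqn:landscape}.

\begin{lemma}
\label{lem:run}
Steepest ascent executes the controller, and engine variables flip only while the controller waits.
In a call to $\Run$, the engine first reaches $z^\circ$.
The variables in $I$ then follow steepest ascent for \eqref{eqn:effective}, with the others fixed, until one of the two literals becomes true.
The numbers $\tau,\beta_m,\tilde w_{m,i}$ are the same in all calls.
Moreover $|\tau-1|\le\nu$, $|\beta_m|\le2\nu$, and $\tau$ does not depend on the seeds.
\end{lemma}

\begin{proof}
Everything other than $S\cdot F_{\rm ctrl}$, including all errors, changes by at most $S/3$ in one flip.
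By Theorem \ref{thm:flowchart}(a), an enabled edge is therefore traversed at once and without interruption.
By part (b), no variable of the controller flips while it waits.

Suppose that the controller waits at a node with the trivial test.
By part (c) and the order of the literals, its terms and their errors do not then depend on $z$.
If $h_j=1$, flipping $z_j$ toward $t_j$ has gain at least $\Gamma-E>0$, and flipping it away has negative gain.
So the engine reaches $z^\circ$, and held variables stay there.
If $h_j=0$, the two hold terms of $z_j$ and all their prefixes vanish.

The parts of \eqref{eqn:distortion} that depend on released variables are thus the errors $e_i$, the timer term, the switch terms and the proper prefixes of the switch terms.
Each such prefix is a monomial $z^m$ of a channel.
Collecting terms gives \eqref{eqn:effective} with the stated bounds.
No seeded term contains $z_0$, so $\tau$ does not depend on the seeds.
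Finally, one flip can make only one of the two literals true, and the controller then moves at once.
\end{proof}

A channel is \emph{at rest} if its knobs are off and its unused banks are zero.
The seeded weights of a channel have total absolute value at most $16LQN\omega$ before distortion.
So a channel at rest has $|c_m|\le10^{-3}$, and $|G_m|\le10^{-2}$ when all channels are at rest.
Whenever the controller makes comparisons in one channel, it keeps the others at rest.
We then write $G$ for $G_m$.

In Lemmas \ref{lem:tune}--\ref{lem:balance} we fix $\ell_0\le\ell\le2L$, write $\delta=\delta_\ell$, and \emph{assume that all pools of level less than $\ell$ are dense}.
All procedures take $\mathrm{poly}(L)$ steps of the controller and calls to $\Run$.

\begin{lemma}[Tuning]
\label{lem:tune}
Let $t\in\{-1,1\}$ and $i\le3$.
Suppose that the knobs of $\reg_i$ and $\reg_4$ are off and $|G-t|\le8$.
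The controller can turn on knobs of $\reg_i$ so that $|G-t|\le\delta$.
\end{lemma}

\begin{proof}
We go through the levels $j=0,\dots,\ell-1$.
Suppose that $x=G-t$ satisfies $|x|\le\delta_j$ before level $j$, as it does for $j=0$.
We identify knobs with their values.
Let $\mathcal V$ be the set of knobs $v$ in pool $j$ of $\reg_i$ for which the comparison reports $x+v$ as positive.
For $v\in\mathcal V$, count the knobs $u$ in pool $j$ of $\reg_4$ for which it reports $x+v+u$ as negative.
Turn on a knob $v\in\mathcal V$ with the largest count.

By density, some $v^*\in\mathcal V$ has $0<x+v^*<\delta_j/4$.
Suppose that $x+v\ge\delta_j/2$.
Then every $u$ counted for $v$ is counted for $v^*$.
By density there is also a $u\in(-\delta_j/2,-\delta_j/4)$, and it is counted for $v^*$ but not for $v$.
This contradicts the choice of $v$.
Hence $0\le x+v<\delta_{j+1}$.
\end{proof}

\begin{lemma}[Measuring]
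\label{lem:measure}
Consider a setting in which the knobs of $\reg_2,\reg_3,\reg_4$ are off and $G\in[-1,3]$.
The controller can compute $G$ to within $15\delta$.
In particular, it can compute to within $30\delta$ the weight of any switch in an unused bank, and the value of any knob of $\reg_1$ of level $5,\dots,\ell-1$.
\end{lemma}

\begin{proof}
We produce a sequence of settings, starting with the given one, and write $1+x_i$ for the value of $G$ in the $i$th.
Let $\varsigma_i\in\{-1,1\}$ be the reported sign of $x_i$.
Tune $\reg_2$ with target $\varsigma_i$, remember the chosen knobs, and turn them off.
Do the same with $\reg_3$.
The two remembered choices have total values $v_2,v_3$, each within $\delta$ of $\varsigma_i-1-x_i$.

Now put the channel at rest, turn on both remembered choices, and tune $\reg_1$ with target $-1$.
Turn off $\reg_2$ and $\reg_3$ to obtain the next setting.
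Its value is within $\delta$ of $-1-v_2-v_3$, so
\[
x_{i+1}=2x_i-2\varsigma_i+\zeta_i,\qquad|\zeta_i|\le3\delta.
\]
As $|x_0|\le2$, induction gives $|x_i|\le2+3\delta(2^i-1)\le3$ for $i\le\ell-5$.
The same bound shows that each tuning starts within $8$ of its target.
Unrolling the recurrence gives
\[
\Big|x_0-\sum_{i<\ell-5}\varsigma_i2^{-i}\Big|\le3\cdot2^{5-\ell}+3\delta=15\delta.
\]
The weights and values in the last sentence of the lemma are at most $0.6$ in absolute value.
Each is found as the difference of two measurements.
\end{proof}

\begin{lemma}[Programming]
\label{lem:program}
For any circuit $\C'$ of size at most $L^3$, any input $y'$ and any $r\le\ell/2$, the controller can obtain $\val(\C',y',r)$.
The engine makes at least $2^r$ flips in the process.
\end{lemma}

\begin{proof}
We first show that, given targets $c_m^*\in[-1/8,1/8]$, the controller can achieve $|c_m-c_m^*|\le100\ell\delta$ in all channels simultaneously.
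With $j=\min m$, M\"obius inversion of \eqref{eqn:G} gives
\[
c_m=\sum_{m':\ j\in m'\subseteq m}(-1)^{|m\setminus m'|}G_{m'}.
\]
This sum has at most $8$ terms, so Lemma \ref{lem:measure} gives the rest value of $c_m$ to within $120\delta$.
Let $x$ be $c_m^*$ minus this estimate; then $|x|\le1/4=\delta_5$.
For $i=5,\dots,\ell-1$, choose the knob in pool $i$ of $\reg_1$ whose measured value is closest to $x$, and subtract that measured value from $x$.
If $|x|\le\delta_i+\zeta$ before this step, density gives $|x|\le\delta_{i+1}+\zeta+30\delta$ after it.
So in the end $|x|\le\delta+30\ell\delta$.
The measurements contribute a further error of at most $120\delta+30\ell\delta$, and the total is at most $100\ell\delta$.
After making these choices for all channels, the controller turns on all the chosen knobs.
This works because $c_m$ depends only on the switches of its own channel.

Take as targets the nonconstant coefficients of the polynomial of Corollary \ref{cor:engine}, multiplied by $\theta=1/(8\cdot2^rW)$.
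The total error over all channels is at most $800\ell D^42^{-\ell}$.
This is at most $\theta/4$, by \eqref{eqn:ell0} and $r\le\ell/2\le L$.
The controller calls $\Run$ from the prescribed starting point.
It releases the variables of the polynomial, holds all others, and waits for one of the designated variables to become $1$.
In units of $\tau$, every gain is within $\theta/4$ of $\theta$ times its intended value.
By the margins in Theorem \ref{thm:flowchart}(a), the engine makes exactly the intended flips.
\end{proof}

\begin{lemma}[Balancing]
\label{lem:balance}
There is a fixed map, depending only on $L$ and $\ell$, that sends integers $n_1,\dots,n_N$ with $|n_i|<2^\ell$ to a nonzero $\varepsilon\in\{0,\pm1\}^N$ with $\sum_i\varepsilon_in_i=0$.
The controller can evaluate this map.
\end{lemma}

\begin{proof}
Let $g=\lfloor\ell/4\rfloor$.
The $2^g$ subset sums of $g$ integers of absolute value at most $X$ lie in an interval of length $gX$.
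So two distinct subsets have sums that differ by at most $gX/(2^g-1)\le2^{-\ell/5}X$.
The lexicographically first closest pair can be found by trying all $2^{2g}$ pairs.
This search is the $2^{2g}$-fold iteration of a circuit of size $O(L^2)$, whose state holds a counter and the best pair so far.
Since $2g\le\ell/2$, Lemma \ref{lem:program} gives each bit of the result.

Split the first $g^5\le N$ integers into groups of $g$, and replace each group by the difference found for it.
Repeat until one integer is left, which takes five rounds.
That integer has absolute value less than $2^\ell(2^{-\ell/5})^5=1$, so it is zero.
The groups are disjoint, so it is a nontrivial combination of the $n_i$ with coefficients in $\{0,\pm1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
The bounds on the size and the parameters follow from Section \ref{sec:construction}.
In a pool of level $\ell<\ell_0$, each value is within $34\nu<\delta_\ell/16$ of its intended value.
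These pools are therefore dense.

\underline{A good event.}
Fix a level $\ell\ge\ell_0$, and put $\delta=\delta_\ell$ and $q=200N\delta$.
By \eqref{eqn:ell0}, $q\le\omega/(40N)$.
The seeded weights $\tilde w$ are independent, because $\tau$ does not depend on the seeds.
Each is within total variation distance $\nu$ of the uniform law on $\mathcal I=[-2\omega/\tau,-\omega/\tau]$.

Call a weight \emph{safe} if it is within $q/2-40\delta$ of a multiple $n_iq$ such that $[n_iq-q/2,\,n_iq+q/2]\subseteq\mathcal I$.
Call a bank safe if all its weights are.
The \emph{ideal value} of a safe bank is $\sum_i\varepsilon_i\tilde w_i$, where $\varepsilon$ is the image of $(n_i)$ under the map of Lemma \ref{lem:balance}.
These definitions refer only to the weights, and not to the run of the controller.

Suppose for the moment that the weights of a bank are exactly uniform on $\mathcal I$.
A weight is unsafe with probability at most $80\delta/q+4q/\omega\le1/(2N)$.
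So the bank is safe with probability at least $1/2$.
Condition on this and on the integers $n_i$, which fixes $\varepsilon$.
The residuals $\tilde w_i-n_iq$ are then independent and uniform on a symmetric interval of length $q-80\delta$.
As $\sum_i\varepsilon_in_i=0$, the ideal value is a signed sum of at least one and at most $N$ residuals.
Its density is symmetric, unimodal, at most $1/(q-80\delta)$, and supported on an interval of length at most $Nq$.
At least half of its mass lies outside $[-2\delta,2\delta]$.
By unimodality, the density is at least $1/(2Nq)$ throughout $[-2\delta,2\delta]$.

Divide $[-2\delta,2\delta]$ into $32$ intervals of length $\delta/8$, and fix one.
Under the true law, a bank is safe and has its ideal value in the interior of this interval with probability at least
\[
\frac12\cdot\frac{\delta}{16Nq}-N\nu=\frac1{6400N^2}-N\nu\ge\frac1{10^4N^2}.
\]
All $Q$ banks of a pool fail to do so with probability at most $e^{-2L}$.
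There are $\mathrm{poly}(L)$ pools and intervals.
So with probability at least $1-2^{-L}$, in every pool of level at least $\ell_0$, the ideal values of the safe banks meet the interiors of all $32$ intervals.
Assume this event.

\underline{Induction on the level.}
Suppose that all pools of level less than $\ell$ are dense.
Then Lemmas \ref{lem:tune}--\ref{lem:balance} apply in iteration $\ell$ of Algorithm \ref{alg:controller}.
For every bank, the rounded integers are less than $2^\ell$ in absolute value, so every call to $\Run$ returns.
For a safe bank, an error of $30\delta$ does not change the rounding, so the new knob has the ideal value.
Every open interval of length $\delta/4$ in $[-2\delta,2\delta]$ contains the interior of one of the $32$ intervals.
Hence all pools of level $\ell$ are dense.

\underline{The last call.}
After the loop, Lemma \ref{lem:program} applies with $\ell=2L$ and $r=L$.
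The engine makes at least $2^L$ flips, and the controller writes $\val(\C,y,L)$ in the answer cell.
From then on the controller waits.
By Lemma \ref{lem:run}, the answer cell does not change before the ascent ends.
\end{proof}

\subsection{The dataset}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
\underline{Removing positive coefficients.}
For a conjunction $l_1\cdots l_a$, write $P_j=l_1\cdots l_j$ and $P_0=1$.
If its coefficient $c$ is positive, use the identity $cP_a=c-c\sum_{j\le a}P_{j-1}\bar l_j$.
Every prefix of $P_{j-1}\bar l_j=P_{j-1}-P_j$ is a combination of at most two of the $P_i$.
So errors in the new terms give errors of the form allowed in \eqref{eqn:distortion}, with at most twice the total size.
Seeded terms are not affected.
We may therefore assume that all coefficients are at most $0$.

\underline{The points.}
Besides the hub, the key and the $2V$ literal points, there are points that we call \emph{clients}.
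Each client has a list of at most five points, and an \emph{excess} for each of them.
Let $\kappa>0$ be a small number, to be fixed below.
\begin{itemize}
\item A term $-c\,l_1\cdots l_a$ has one client. Its list is $\bar l_1,\dots,\bar l_a$, with excess $c+10\kappa(a-j+1)$ for $\bar l_j$.
\end{itemize}
Let $U$ be $1$ plus the sum of $c+1$ over all terms, taking $c=2\omega$ for seeded terms.
Let $J=3V+100$.
\begin{itemize}
\item Each variable has $J$ guard clients, with excess $U$ for both of its literals.
\item Each variable has one starter client, with excess $3U$ for the key and $2U$ for its literal that is true under $b^\circ$.
\item The key has $100$ guard clients, with excess $U$ for the key.
\end{itemize}
Let $n_0$ be the number of points so far.
Add $n-n_0$ padding clients with empty lists.

Put $Y=10n_0U$, and define a symmetric function $v$ on pairs of distinct points.
It is $Y$ if one point is the hub.
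It is $Y$ plus the excess if one point is on the list of the other.
It is $0$ otherwise.
Assign orthonormal vectors $\mathbf e_p$ to the first $n_0$ points.
Assign to the padding clients unit vectors that are orthogonal to these and have pairwise inner products at most $\rho$ in absolute value.
Random sign vectors show that $O(\rho^{-2}\log n)$ further dimensions suffice.
In dimension $n$ we simply use the standard basis.

Order the points with the hub first and the clients last, and set
\[
a_p=\mathbf e_p+\eta\sum_{p'\text{ before }p}v(p,p')\,\mathbf e_{p'}.
\]
Each sum has at most six nonzero terms.
The points have norm at most $2$ for small $\eta$, and at the end we halve both the points and $\rho$, which does not affect PAM.
Expanding the square gives $\|a_p-a_{p'}\|^2=2-2\eta v(p,p')+O(\eta^2Y^2+\rho)$.
With $x_p=a_p+g_p$, it follows that
\[
\tilde v(p,p'):=\frac{\sqrt2}\eta\Big(\sqrt2-\|x_p-x_{p'}\|\Big)=v(p,p')+O(\eta Y^2+\rho/\eta).
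\]
Let $\kappa$ be a small constant times $\nu\omega/n_0$, let $\eta$ be a small constant times $\kappa/Y^2$, and let $\rho=\eta^2$.
Then $|\tilde v-v|\le\kappa$.
Among medoid sets of equal size, minimizing the loss is the same as maximizing
\[
\mathrm{Score}(\M)=\sum_{p\notin\M}\max_{m\in\M}\tilde v(p,m).
\]

\underline{The hub.}
Let $\M$ be either the hub alone or a set $\M(b)$, and replace the hub by a nonmedoid $p$.
There are at least seven literal points outside $\M$, so one of them is neither $p$ nor on its list.
The contribution of that point to the score falls by at least $Y-2\kappa$.
No padding client gains, and every other point gains at most $3U+2\kappa$.
The hub now contributes at most $2\kappa$ more than $p$ did.
So the score falls.
Hence BUILD chooses the hub first, and SWAP never removes it from a set $\M(b)$.

For sets $\M$ of a given size at most $k$ that contain the hub, the score is within $3n_0\kappa<U/4$ of a constant plus the \emph{total excess}.
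This is the sum, over $p\notin\M$, of the largest excess between $p$ and a point of $\M$, taken to be zero if there is none.

\underline{The rest of BUILD.}
Suppose that the medoids so far are the hub and some literals true under $b^\circ$, and that some variable has no medoid.
Adding its true literal raises the total excess by at least $(J+2)U$.
Adding the false literal of such a variable raises it by at most $(J+1)U$.
The key raises it by at most $(100+3V)U=JU$.
A client, or the second literal of a variable, raises it by at most $5U$.
So BUILD adds the $V$ literals that are true under $b^\circ$.
It then adds the key, which is worth at least $100U$.
This proves the first claim.

\underline{SWAP.}
Consider a swap from $\M(b)$ that keeps the hub and does not exchange a literal for its negation.
It loses at least $100U$ on the guards of the removed point and gains at most $5U$.
So every improving swap flips a variable.
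It remains to show that $\widetilde F(b)=\mathrm{Score}(\M(b))$ is a $\nu$-distortion of $F$.

Starter clients and the guards of the key are served by the key, and padding clients by the hub.
They contribute a constant.
The guards of variable $i$, and its false literal, which is served by the hub, contribute a constant plus $e_ib_i$ with $|e_i|=O(J\kappa)$.
For the client $p$ of a term $-c\,l_1\cdots l_a$, put $u_j=\tilde v(p,\bar l_j)-\tilde v(p,\mathrm{hub})$ and $u_{a+1}=0$.
For $j\le a$, $u_j$ is within $2\kappa$ of the corresponding excess, so $u_1>\dots>u_a>0$.
The client is thus served by the first true literal on its list, or by the hub if there is none.
It contributes a constant plus
\[
-\sum_{j=1}^a(u_j-u_{j+1})P_j.
\]
The coefficients of the proper prefixes are at most $14\kappa$ in absolute value, and $|u_a-c|\le12\kappa$.
The total error is $O(n_0\kappa)\le\nu$, which is the first condition on a distortion.
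A seed moves only the client of its own term, and clients are never medoids.
This gives the second condition.

For the third condition, let $c=\xi$ be a seed.
Increasing $\xi$ moves $x_p$ with velocity $\eta\sum_j\mathbf e_{\bar l_j}$.
Therefore
\[
\frac{du_a}{d\xi}=\sqrt2\,\Big\langle\sum_j\mathbf e_{\bar l_j},\ \frac{x_p-x_{\rm hub}}{\|x_p-x_{\rm hub}\|}-\frac{x_p-x_{\bar l_a}}{\|x_p-x_{\bar l_a}\|}\Big\rangle=1+O(\eta Y+\rho)=1+O(\kappa).
\]
Together with $|u_a-\xi|\le12\kappa$, this shows that $u_a$ is within total variation distance $O(\kappa/\omega)\le\nu$ of the uniform law on $[\omega,2\omega]$.
\end{proof}

\subsection{The main theorem and its corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:embed} to the landscape of Theorem \ref{thm:landscape}, for which $Z\le\mathrm{poly}(L)$.
Since $\log_2n\le L$, we can choose $c_0$ so that $k$, $n_0$, the dimension and $1/\rho$ are at most $L^{c_0}$.
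When $n=L^{c_0}$, use the explicit dataset in dimension $n$.
Number the points so that $a_1$ is the positive literal of the first copy of the answer cell.
Any fixed displacements give a $\nu$-distortion, and PAM performs steepest ascent for it from the starting point.
Theorem \ref{thm:landscape} now gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smoothed}]
By Gaussian concentration, $\|g_j\|$ exceeds $\sigma(\sqrt d+2\sqrt L)\le L^{-c_0}$ with probability at most $e^{-2L}$.
So all $n\le2^L$ displacements are small enough, except with probability at most $2^{-L}$.
The noise is independent of the seeds.
Hence the conclusions of Theorem \ref{thm:main} hold with probability at least $1-2^{1-L}$ over both.
By averaging, some fixed choice of seeds achieves this probability over the noise alone.
For the two special cases, take $L=\lfloor n^{\epsilon/(2c_0)}\rfloor$, and $L=\lceil(\log_2n)^2\rceil$ with $\sigma=L^{-2c_0}$.
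\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pspace}]
Given $\C$, $y$ and $L$, take $n=L^{c_0}$ and $\sigma=L^{-2c_0}$.
Run the assumed algorithm on the $\sigma$-perturbation of the random dataset of Theorem \ref{thm:main}.
It reads only polynomially many digits, and these can be sampled in polynomial time up to a total variation error of $o(1)$.
Accept if $x_1$ is among the returned medoids.
By the previous proof, this computes $\val(\C,y,L)$ with probability at least $2/3-o(1)$.
So a PSPACE-complete problem lies in BPP.
\end{proof}

\end{document}
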